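# Straggler Relays: An Exact Convergence Criterion for Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated multi-task method MOCHA lets each node solve its subproblem to a different relative accuracy in each round. We determine which accuracy schedules guarantee convergence, and at what rate. Infinite total work on every node is not enough: MOCHA can stall although each of its $m$ nodes solves exactly in a fraction $1-1/m$ of the rounds. The deciding quantity is the cost $R_H$ of the cheapest *relay* of stragglers through the first $H$ rounds, in which a handover lasting $N$ rounds costs $1/N$. For all convex losses, the dual suboptimality decays at least like $\exp(-cR_H/\kappa)$, where $\kappa$ measures the task coupling and $c$ is absolute. On almost every least-squares problem, the worst case over local solvers is $\exp(-\Theta(R_H))$ for every schedule.

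## 1 Introduction

The amount of computation that a phone or wearable device can offer changes from hour to hour. The method MOCHA of Smith, Chiang, Sanjabi and Talwalkar [1] accommodates this by leaving the local solver unspecified. It records only the fraction $\theta_t^h\in[0,1]$ of its subproblem that node $t$ leaves unsolved in round $h$. If this fraction is at most $1-a_t^h$ in expectation, we say that the node guarantees *work* $a_t^h$.

Smith et al. prove convergence for smooth losses when $a_t^h=\omega(1/h)$ on every node [1, Corollary 8]. They also observe that one permanently absent node prevents convergence. Between these cases lie all the schedules in which nodes take turns. We ask: *which schedules $(a_t^h)$ guarantee convergence?* The natural guess is that $\sum_h a_t^h=\infty$ for every $t$ should suffice. Two difficulties arise.

1. **Work need not be simultaneous.** The existing analysis credits a round with the work of its slowest node. It gives nothing if some node is idle in each round.
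2. **Small progress need not mean a small update.** A node can move almost along a level set of its subproblem, and so change the subproblems of the others. Error can then migrate toward whichever node is about to be idle.

### 1.1 Contributions

First, we introduce the relay cost $R_H$ of a schedule and bound the error of MOCHA in terms of it, for arbitrary convex losses and with constants independent of $m$. Second, we prove a matching lower bound for every schedule on almost every least-squares problem. Hence $R_\infty=\infty$ is necessary and sufficient for guaranteed convergence, and the natural guess is false. Third, we show that the guess becomes true under a step-length condition on the solver. Finally, we evaluate the criterion on several families of schedules and compare MOCHA with waiting for stragglers.

## 2 Related Work

**Inexact Local Solvers.** CoCoA [2, 3] and the block-diagonal methods of Lee and Chang [4] are analyzed at a fixed relative accuracy. COLA [5] adopts the per-node parameter of [1] with bounds that are uniform over nodes and rounds. The variable-accuracy analysis of FedProx [6] uses the worst participating device in each round. Work on irregular client availability [7, 8] prescribes the local steps. We know of no necessary and sufficient condition on an accuracy schedule.

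**Update Orders.** Exact coordinate and projection methods converge in finite dimensions under very general orders [9, 10]. Tseng and Bertsekas [11] and Tseng [12] use *quasi-cyclic* orders, in which every block is visited in epochs of lengths $N_k$ with $\sum_k1/N_k=\infty$. Bounds for epochs of a given length are obtained by charging changes of the residual to squared step lengths [13, 14], and our upper bound builds on this idea. Our criterion contains the quasi-cyclic condition and shows that it is sharp for inexact solvers.

**Counterexamples.** Powell's cycling example [15] is non-convex. Divergent products of orthogonal projections [16, 17] require infinite dimensions. They exploit the fact that a rotation made in $N$ small steps loses only $O(1/N)$ of the norm. We use the same fact on a fixed, finite-dimensional, strongly convex problem.

## 3 Accuracy Schedules and Relays

### 3.1 Multi-Task Learning Setup

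As in the analysis of [1], the task relationships are fixed. Node $t\in[m]$ holds data $X_t\in\mathbb R^{d\times n_t}$ and finite, nonnegative convex losses $\ell_t^i$. The regularizer is $\frac12\operatorname{tr}(WM^{-1}W^\top)$ with $M\succ0$.

Put $n=\sum_tn_t$ and $X=\operatorname{Diag}(X_1,\dots,X_m)$, and identify an $m\times m$ matrix with its Kronecker product with $I_d$. The dual objective is
$$D(\alpha)=\sum_t\psi_t(\alpha_t)+\tfrac12\|v\|_M^2,\qquad \psi_t(\alpha_t)=\sum_i(\ell_t^i)^*(-\alpha_t^i),\qquad v=X\alpha,$$
and the models are $w=Mv$. MOCHA starts from $\alpha^0=0$. In each round, every node adds to $\alpha_t$ an approximate minimizer $\Delta_t$ of
$$G_t(\Delta)=\psi_t(\alpha_t+\Delta)+\langle w_t,X_t\Delta\rangle+\tfrac{b_t}2\|X_t\Delta\|^2,\qquad b_t=\sigma'M_{tt}.\tag{1}$$

**Assumption 1.** The matrix $B=\operatorname{diag}(b_t)$ satisfies $M\preceq B\preceq\kappa M$.

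The choice of $\sigma'$ in [1, Lemma 9] gives the first inequality, and the second defines $\kappa$. We write $\varepsilon_h=D(\alpha^h)-\min D$. This also controls the models, since $\|w^h-w^\star\|_{M^{-1}}^2\le2\varepsilon_h$.

The *local gap* is $\gamma_t=G_t(0)-\min G_t$. The accuracy $\theta_t$ is defined by $G_t(\Delta_t)-\min G_t=\theta_t\gamma_t$, with $\theta_t=0$ if $\gamma_t=0$.

**Definition 1.** A *schedule* is an array of numbers $a_t^h\in[0,1]$. A *solver* is any possibly randomized rule for choosing the updates. It *meets* the schedule if $G_t(\Delta_t)\le G_t(0)$ always, and $\mathbb E[\theta_t^h\mid\mathcal H_h]\le1-a_t^h$, where $\mathcal H_h$ is the history before round $h$.

### 3.2 The Relay Cost

Think of the error as a baton. It survives while the node carrying it does little work, and two nodes can exchange it while both do little work.

**Definition 2.** Let $H\in\mathbb N\cup\{\infty\}$. A *relay* consists of a partition of the rounds $0\le h<H$ into consecutive nonempty intervals $I_1,I_2,\dots$, and nodes $t_0,t_1,\dots$. The interval $I_j$ is a *handover* if $t_j\ne t_{j-1}$, and handovers must be finite. The *relay cost* is
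$$R_H=\inf_{\text{relays}}\Big\{\sum_j\sum_{h\in I_j}\max\big(a_{t_{j-1}}^h,a_{t_j}^h\big)+\sum_{\text{handovers }I_j}\frac1{|I_j|}\Big\}.\tag{2}$$

For finite $H$ this is a shortest-path problem on pairs (round, node). We also use a relaxation in which the baton may be shared:
$$\mathcal E_H=\min_{u^h\in\mathbb R^m,\ \|u^h\|=1}\ \sum_{h<H}\Big(\sum_ta_t^h(u_t^h)^2+\|u^{h+1}-u^h\|^2\Big).\tag{3}$$
By compactness, $\mathcal E_H$ increases to $\mathcal E_\infty$. Lemma 8 shows that $R_H$ and $\mathcal E_H$ agree up to absolute constants.

## 4 Convergence Analysis

Our first result needs no smoothness of the losses. The theorems of this section are proved in the appendices.

**Theorem 1.** *Under Assumption 1, every solver that meets the schedule satisfies*
$$\mathbb E\,\varepsilon_H\le\varepsilon_0\,e^{-\mathcal E_H/(9\kappa)}\le\varepsilon_0\,e^{-cR_H/\kappa},$$
*where $c>0$ is absolute. If $R_\infty=\infty$, then $\varepsilon_h\to0$ almost surely.*

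Since $\mathcal E_H\ge\sum_{h<H}\min_ta_t^h$, this covers the $\omega(1/h)$ condition of [1].

For the converse, consider least squares with labels $y$. Then $D(\alpha)=\frac12\alpha^\top A\alpha-y^\top\alpha$, and we set
$$A=I+X^\top MX,\qquad Q=I+X^\top BX,\qquad T=I-Q^{-1}A.$$
A round of exact solves multiplies $\alpha-\alpha^\star$ by $T$. The component of $\alpha_t$ in $\ker X_t$ is decoupled from all other variables. We therefore regard $A,Q,T$ as operators on $\bigoplus_tV_t$, where $V_t$ is the row space of $X_t$.

**Assumption 2.** The problem is least squares, with $m\ge2$, $M\prec B$, $Xy\neq0$, and $\dim V_t\ge2$ for all $t$. No off-diagonal block of $A^{-1}$ is zero, and no eigenvector of $T$ has a zero block.

Whenever $m,d,n_t\ge2$, this holds for almost every $(M,\sigma',X,y)$ with $0\prec M\prec B$ (Lemma 9).

**Theorem 2.** *Under Assumption 2 there is a constant $C$, depending only on the problem, with the following property. For every schedule and every finite $H$, some solver that meets the schedule has*
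$$\mathbb E\,\varepsilon_H\ge e^{-C(1+R_H)}.$$
*If $R_\infty<\infty$, some solver that meets the schedule has $\inf_h\varepsilon_h>0$ almost surely. Every nonzero update of these solvers strictly decreases its subproblem.*

**Corollary 3.** *On any problem satisfying Assumption 2, MOCHA converges for every solver that meets a given schedule if and only if $R_\infty=\infty$.*

The criterion does not depend on the data, the task relationships or $\sigma'$.

The solver in Theorem 2 is adversarial. It knows the problem, and its steps are long compared with the progress they make. The next result shows that such steps are the only obstacle to the natural guess.

**Theorem 4.** *Under Assumption 1, suppose that the solver meets the schedule and that, for some constant $C_1$,*
$$\mathbb E\big[\|X_t\Delta_t^h\|\mid\mathcal H_h\big]\le C_1\,\mathbb E[1-\theta_t^h\mid\mathcal H_h]\sqrt{\gamma_t^h}.\tag{4}$$
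*If $\sum_ha_t^h=\infty$ for every $t$, then $\varepsilon_h\to0$ almost surely.*

**Remark 1.** Strong convexity gives $\|X_t\Delta_t\|\le2\sqrt{2\gamma_t/b_t}$. Hence (4) holds if, given the history, a node drops with probability $p_t^h$ and otherwise has mean accuracy at most $\Theta_{\max}<1$. In that setting it suffices that $\sum_h(1-p_t^h)=\infty$ for each node separately.

## 5 Example Schedules

### 5.1 Frequent Exact Solves

**Corollary 5.** *Under Assumption 2, MOCHA can fail to converge although at least $m-2$ nodes solve exactly in every round, and every node solves exactly in an asymptotic fraction at least $1-1/m$ of the rounds. Under Assumption 1, convergence is linear if $\liminf_H\frac1H\sum_{h<H}a_t^h>1-1/m$ for every $t$.*

*Proof.* For $j=1,2,\dots$, let node $j \bmod m$ keep the baton for $j^3$ rounds and then hand it to the next node over $j^2$ rounds. Give the nodes involved work $0$, and all others work $1$. Then $R_\infty\le\sum_jj^{-2}$, and Theorem 2 applies. For the second claim, use $\min_ta_t^h\ge1-\sum_t(1-a_t^h)$ in Theorem 1. ∎

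### 5.2 Epochs and Shifts

Suppose that every node has total work at least $\omega>0$ in a window $I$ of $N$ rounds starting at $h_0$. For $h\in I$,
$$(u_t^{h_0})^2\le2(u_t^h)^2+2N\sum_{l\in I}(u_t^{l+1}-u_t^l)^2.$$
Average over $h$ with weights proportional to $a_t^h$, and sum over $t$. This shows that the window contributes to (3) at least
$$\tfrac12\min(\omega,1/N).\tag{5}$$

**Corollary 6.** *Fix consecutive epochs of lengths $N_1,N_2,\dots$. Under Assumption 2, one unit of work per node per epoch guarantees convergence if and only if $\sum_k1/N_k=\infty$.*

*Proof.* Sufficiency follows from (5). Conversely, in an epoch with $N_k\ge3$, hand the baton to a new node during the middle $N_k-2$ rounds. In each round, give the one or two baton nodes work $0$ and all others work $1$. In shorter epochs, keep the baton and give every node work $1$. Every node has a unit of work in every epoch, and $R_\infty\le4\sum_k1/N_k$. ∎

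Epoch lengths do not determine the rate. Let two nodes alternate shifts of $N$ rounds, with work $\eta$ per round on shift and $0$ off shift. For $H$ a multiple of $2N$,
$$R_H=\Theta\big(H\min(\eta,\sqrt\eta/N)\big).$$
To see this, put $l=\min(N,\lceil\eta^{-1/2}\rceil)$. For the upper bound, either never pass the baton, or pass it to the working node in the last $l$ rounds of each shift. For the lower bound, apply (5) to the $2l$ rounds around every second change of shift.

At $N=1/\eta$ the rate per round is therefore of order $\eta^{3/2}$. The epoch bound gives $\eta^2$, and the slowest-node bound gives $0$.

### 5.3 Waiting for Stragglers

Suppose instead that the server knows the schedule and aggregates only when every node has accumulated one unit of work on its current subproblem. Let $W_H$ count the aggregations in $H$ rounds. Between aggregations, each local gap shrinks by an expected factor of at most $1/e$. Lemma 7 then gives expected error at most $\varepsilon_0e^{-W_H/(2\kappa)}$. Waiting thus converges whenever every node has infinite total work.

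Moreover, $R_H\le3W_H+1$. Indeed, give the baton to the last node to finish each waiting period, and hand it over in the final round of that period. Under Assumption 2, the worst-case exponent of MOCHA therefore never beats that of waiting by more than problem-dependent constants, and it can stay bounded while $W_H\to\infty$.

## 6 Discussion

The relay cost describes what per-node accuracy guarantees imply about MOCHA: it decides convergence and gives the order of the exponent on every schedule. The constant in our lower bound depends on the problem, and we have not optimized it. A particular solver may do better than its accuracy guarantee, as Theorem 4 shows. We leave open the case in which the task relationships are learned at the same time.

## A Preliminaries

Conjugates of finite convex losses grow superlinearly, so $D$ and the $G_t$ attain their minima. Parts (i) and (ii) of the next lemma are standard; (ii) is the proximal Polyak–Łojasiewicz inequality [18].

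**Lemma 7.** *Consider one round $\alpha^+=\alpha+\Delta$, with $\Delta v=X\Delta$. Let $r=(\sqrt{\gamma_t})_t$, and let $r^+$ be the same vector at $\alpha^+$.*

*(i) $D(\alpha)-D(\alpha^+)=\sum_t(1-\theta_t)\gamma_t+\frac12\|\Delta v\|_{B-M}^2$.*

*(ii) For $U\subseteq[m]$, changing only the blocks of $\alpha$ in $U$ lowers $D$ by at most $\kappa\sum_{t\in U}\gamma_t$.*

*(iii) $\|r^+-r\|^2\le2\big(D(\alpha)-D(\alpha^+)\big)$.*

*Proof.* Part (i) follows by expanding $\frac12\|v+\Delta v\|_M^2$. For (ii), let $\Delta'$ be supported on $U$. Convexity of $\psi_t$ and $B\preceq\kappa M$ give
$$-\sum_{t\in U}\gamma_t\le\sum_{t\in U}\big(G_t(\Delta_t'/\kappa)-G_t(0)\big)\le\frac{D(\alpha+\Delta')-D(\alpha)}\kappa.$$

For (iii), regard the gap as a function $\gamma_t(\alpha_t,w_t)$. Up to a constant, it is the conjugate of a $b_t$-strongly convex function, evaluated at $-w_t$. It is therefore $(1/b_t)$-smooth in $w_t$. Since it is nonnegative, $\|\nabla_{w_t}\gamma_t\|^2\le2\gamma_t/b_t$, and so
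$$\gamma_t(\alpha_t,w_t+z)\le\Big(\sqrt{\gamma_t(\alpha_t,w_t)}+\|z\|/\sqrt{2b_t}\Big)^2.$$
Thus $\sqrt{\gamma_t}$ is $(2b_t)^{-1/2}$-Lipschitz in $w_t$.

Recentering (1) at $\Delta_t$ gives $\gamma_t(\alpha_t^+,w_t+b_t\Delta v_t)=\theta_t\gamma_t$. The actual new models are $w^+=w+B\Delta v-(B-M)\Delta v$. Hence
$$\sum_t\big(r_t^+-\sqrt{\theta_t}\,r_t\big)^2\le\tfrac12\|(B-M)\Delta v\|_{B^{-1}}^2\le\tfrac12\|\Delta v\|_{B-M}^2.$$
Combine this with $(1-\sqrt{\theta_t})^2\le1-\theta_t$ and (i). ∎

In particular, $\varepsilon_h$ is nonincreasing and $\|r^h\|^2\le\varepsilon_h\le\kappa\|r^h\|^2$.

**Lemma 8.** *For every $H\le\infty$, we have $\mathcal E_H/3\le R_H\le3456\,\mathcal E_H$.*

*Proof.* Given a relay, let $u$ be the coordinate vector of the baton node, rotated at constant speed during each handover. A handover of length $N$ contributes at most $\pi^2/(4N)$ to the squared increments in (3). This proves the first inequality.

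For the second, take a minimizer of (3). Passing to absolute values, we may assume $u^h\ge0$. We round it with exponential clocks, as in [19]. Let $\xi_t$ be independent standard exponential variables, and set
$$z_t^h=u_t^h/\sqrt{\xi_t},\qquad \phi_t^h=\big(2z_t^h/\|z^h\|_\infty-1\big)_+,\qquad \nu_h=\|\phi^{h+1}-\phi^h\|_\infty.$$
Each $\phi^h$ has largest entry $1$. Comparing independent exponentials gives
$$\Pr(\phi_t^h>0)=\frac{4(u_t^h)^2}{1+3(u_t^h)^2}\le4(u_t^h)^2.\tag{6}$$

Let $\mu$ be the maximum of $|u_t^{h+1}-u_t^h|/\max(u_t^h,u_t^{h+1})$ over the nodes with $\phi_t^h+\phi_t^{h+1}>0$. By (6), $\mathbb E\mu^2\le8\|u^{h+1}-u^h\|^2$. For these nodes, each of $z_t^h,z_t^{h+1}$ is at least $1-\mu$ times the other. The same holds for $\|z^h\|_\infty$ and $\|z^{h+1}\|_\infty$, since both maximizers are among these nodes. Hence $\nu_h\le4\mu$, and
$$\mathbb E\nu_h^2\le128\|u^{h+1}-u^h\|^2.\tag{7}$$

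Call a round with $\nu_h\ge1/3$ a *jump*, and make it an interval by itself. Cut each remaining stretch greedily into *full* intervals with $\sum\nu_h\in[1/3,2/3)$, possibly followed by a *remainder* with $\sum\nu_h<1/3$. Write $I_j=[h_{j-1},h_j)$ and choose $t_j$ with $\phi_{t_j}^{h_j}=1$. If $I_j$ is a remainder that ends the horizon, take $t_j=t_{j-1}$ instead.

Outside jumps, both baton nodes have $\phi_t^h\ge1/3$. A full interval has $1/|I_j|\le9\sum_{h\in I_j}\nu_h^2$ by Cauchy–Schwarz. A jump, together with the handover term of a preceding remainder, costs at most $3\le27\nu_h^2$. Therefore
$$R_H\le9\sum_{h,t}a_t^h(\phi_t^h)^2+27\sum_h\nu_h^2.$$
Take expectations and use (6) and (7). ∎

## B Proof of Theorem 1

Put $u^h=r^h/\|r^h\|$ and $Y_h=1-\varepsilon_{h+1}/\varepsilon_h\in[0,1]$. If $\varepsilon_h=0$, let $u^h$ be a fixed unit vector and put $Y_h=1$. Let $\omega_h=\sum_ta_t^h(u_t^h)^2$.

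When $\varepsilon_h>0$ we have $\|u^{h+1}-u^h\|\le2\|r^{h+1}-r^h\|/\|r^h\|$. Lemma 7 then gives
$$\|u^{h+1}-u^h\|^2\le8\kappa Y_h,\qquad \mathbb E[Y_h\mid\mathcal H_h]\ge\omega_h/\kappa.\tag{8}$$
Both inequalities are trivial when $\varepsilon_h=0$.

By the second inequality in (8) and Jensen's inequality,
$$Z_H=\prod_{h<H}(1-Y_h)^{1/9}e^{\omega_h/(9\kappa)}$$
is a nonnegative supermartingale with $Z_0=1$. By the first, $(1-Y_h)^{8/9}\le\exp(-\|u^{h+1}-u^h\|^2/(9\kappa))$. On every outcome, therefore,
$$\varepsilon_H=\varepsilon_0\prod_{h<H}(1-Y_h)\le\varepsilon_0Z_H\exp\Big(-\frac1{9\kappa}\sum_{h<H}\big(\omega_h+\|u^{h+1}-u^h\|^2\big)\Big)\le\varepsilon_0Z_He^{-\mathcal E_H/(9\kappa)}.$$
Taking expectations and applying Lemma 8 gives the rate. The last claim follows because $\sup_HZ_H<\infty$ almost surely. ∎

## C Lower Bound

### C.1 Assumption 2 Is Generic

**Lemma 9.** *Let $m,d,n_t\ge2$. Assumption 2 holds for almost every $(M,\sigma',X,y)$ with $0\prec M\prec B$.*

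*Proof.* Suppose first that $n_t\le d$ for all $t$, so that $V_t=\mathbb R^{n_t}$ almost everywhere. The operator $T$ is self-adjoint in the $A$ inner product. The eigenvector condition is therefore equivalent to
$$(T^kx)_t=0\ \text{ for all }0\le k<n\quad\Longrightarrow\quad x=0,\qquad\text{for each }t.\tag{9}$$
Both (9) and the condition on $A^{-1}$ say that certain rational functions of the parameters are nonzero. It suffices to give one example.

Take $\sigma'=2$ and $M=I+\delta(\mathbf 1\mathbf 1^\top-I)$. Choose data columns with distinct positive squared lengths $s_i$, orthogonal within each node and non-orthogonal across nodes. At $\delta=0$, the matrices $A,Q,T$ are diagonal, and the entries $T_{ii}=s_i/(1+2s_i)$ are distinct.

For $i,j$ on different nodes, the derivative $A_{ij}'$ at $\delta=0$ is nonzero. Hence so are $(A^{-1})_{ij}'=-A_{ij}'/(A_{ii}A_{jj})$ and $T_{ij}'=-A_{ij}'/Q_{ii}$. The $j$th eigenvector of $T$ has $i$th entry $\delta T'_{ij}/(T_{jj}-T_{ii})+O(\delta^2)$. Both conditions thus hold for small $\delta\ne0$.

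If $n_t>d$, choosing an orthonormal basis of $V_t$ replaces $X_t$ by a $d\times d$ matrix with the same $X_tX_t^\top$. The conditions depend only on this product. For Gaussian data it has a positive density on the positive definite cone in both cases, so the exceptional set remains null. ∎

### C.2 One Handover

Our solver will optimize the components in $\ker X_t$ exactly in round $0$. This can only lower $\theta_t^0$, and we ignore these components from now on. Write $x=\alpha-\alpha^\star\in\bigoplus_tV_t$ and $\varepsilon(x)=\frac12x^\top Ax$. The initial error is nonzero because $Xy\ne0$. Define
$$\Phi_t(x)=\min\{\varepsilon(x'):x_t'=x_t\}\le\varepsilon(x),$$
which is a positive definite quadratic form in $x_t$.

Since $M\prec B$, the operator $T$ is invertible. Together with (9) and compactness, this gives $\tau>0$ and $c_0\in(0,1/2]$ such that, for all $x$ and $t$,
$$\varepsilon(Tx)\ge\tau\,\varepsilon(x),\qquad \max_{0\le k<n}\Phi_t(T^kx)\ge c_0\,\varepsilon(x).\tag{10}$$

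Say that node $t$ *holds* $x$ if $\Phi_t(x)\ge c_0\varepsilon(x)$. By (10), any given node holds the iterate after some number $k<n$ of rounds of exact solves. If it then makes no updates, $\Phi_t$ stays constant and the node continues to hold the iterate.

We need a geometric fact, in the spirit of [20]. Let $S_e$ denote the reflection in the hyperplane $e^\perp$.

**Lemma 10.** *Let a Euclidean space be the sum of two non-orthogonal subspaces $V,V'$, with $\dim V\ge2$. There is $L$ such that every reflection is a product of at most $L$ reflections $S_e$ with $e\in V\cup V'$.*

*Proof.* Call a set of unit vectors *good* if its reflections are such products, of uniformly bounded length. Since $S_{Oe}=OS_eO^{-1}$, the image of a good set under a family of products of bounded length is good.

Suppose that the unit sphere of a proper subspace $U\supseteq V$ is good. Then all orthogonal maps of $U$, extended by the identity, are products of bounded length. Choose $e\in V'\setminus U$ not orthogonal to $V$. This is possible because $V'$ is not a union of two proper subspaces. Let $f$ be a unit normal to $U$ in $U+\mathbb Re$. As $e$ is neither parallel nor orthogonal to $f$, the lines through $f$ and $S_ef$ meet at an angle $\delta\in(0,\pi/2]$.

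Let $\Sigma_\beta$ be the band of unit vectors $z\in U+\mathbb Re$ with $|\langle z,f\rangle|\le\sin\beta$. The equator $\Sigma_0$ is good. The tilted band $S_e\Sigma_\beta$ is connected, is symmetric about the origin, and reaches latitude $\beta'=\min(\beta+\delta,\pi/2)$. Its images under the orthogonal maps of $U$ therefore cover $\Sigma_{\beta'}$.

After finitely many such steps, the whole sphere of $U+\mathbb Re$ is good. Induction on $\dim U$ completes the proof. ∎

**Lemma 11.** *There are constants $C_0$ and $N_0\ge\max(n,2C_0)$ with the following property. Suppose that $t$ holds $x\neq0$, that $t'\ne t$, and that $N\ge N_0$. There are $N$ rounds of updates leading to an iterate $x'$ held by $t'$, with*
$$\Phi_{t'}(x')\ge(1-C_0/N)\,\Phi_t(x).$$
*In these rounds all nodes other than $t,t'$ solve exactly, and every nonzero update strictly decreases its subproblem.*

*Proof.* **Eliminating the other nodes.** Let $P=\{t,t'\}$, and let $F$ be its possibly empty complement. Give $V_t\oplus V_{t'}$ the inner product $(\cdot,\cdot)$ and norm $|\cdot|$ of the Schur complement $((A^{-1})_{PP})^{-1}$. The subspaces $V_t,V_{t'}$ are not orthogonal, because $(A^{-1})_{tt'}\ne0$.

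Define the *lag* $\zeta=x_F+A_{FF}^{-1}A_{FP}x_P$, measured in the $A_{FF}$ norm. Then
$$2\varepsilon(x)=|x_P|^2+\|\zeta\|^2,\qquad 2\Phi_{t'}(x)=\operatorname{dist}(x_P,V_t)^2.$$
Suppose that the nodes in $F$ solve exactly, one node $s\in P$ moves by $\Delta$, and the other stays still. The new lag is
$$\zeta^+=(I-Q_{FF}^{-1}A_{FF})\zeta+A_{FF}^{-1}A_{FP}\Delta.$$
Also $G_s(\Delta)-G_s(0)=\langle(Ax)_s,\Delta\rangle+\frac12\Delta^\top Q_{ss}\Delta$. Since $0\prec A_{FF}\preceq Q_{FF}$, there are constants $\rho<1$ and $C_2$ such that
$$\|\zeta^+\|\le\rho\|\zeta\|+C_2|\Delta|,\qquad G_s(\Delta)-G_s(0)\le(x_P,\Delta)+C_2(\|\zeta\|+|\Delta|)|\Delta|.\tag{11}$$

By homogeneity, assume $|x_P|=1$ initially. Then $2\Phi_t(x)\le1$. As $t$ holds $x$ and $\varepsilon$ never increases, $\|\zeta\|\le c_0^{-1/2}$ throughout.

Fix a unit vector $z$ orthogonal to $V_t$. By Lemma 10, at most $L$ reflections $S_e$ with $e\in V_t\cup V_{t'}$ carry $x_P$ to $z$. Put $k=\lfloor N/(2L+1)\rfloor$. We approximate each reflection in $2k$ rounds, without increasing $|x_P|$.

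**One reflection.** Let $e\in V_s$. Both nodes of $P$ first stay still for $k$ rounds. For large $k$ this gives $\|\zeta\|\le k^{-2}$.

Let $q$ be the orthogonal projection of the current $x_P$ onto $V_s$, so that $S_ex_P=x_P-q+S_eq$. Let $\varphi\in[0,\pi]$ be the angle between $q$ and $S_eq$, with $\varphi=0$ if $q=0$. If $\varphi|q|\le1/k$, both nodes stay still for $k$ more rounds, and the error is at most $1/k$.

Otherwise, identify a plane in $V_s$ containing $q$ and $S_eq$ with $\mathbb C$, so that $S_eq=e^{i\varphi}q$. This uses $\dim V_s\ge2$. Put
$$\eta=\varphi/k,\qquad\lambda=\exp(i\eta-K\eta^2),$$
with $K\ge1$ fixed below. In round $l=0,\dots,k-1$, node $s$ moves by $\Delta=(\lambda-1)\lambda^lq$, so that the projection becomes $\lambda^{l+1}q$.

For $k$ large in terms of $K$, we have $|\lambda-1|\le2\eta$, $\operatorname{Re}\lambda-1\le-K\eta^2/2$ and $|\lambda|^k\ge1/2$. Thus
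$$|\Delta|\le2\eta|q|,\qquad (x_P,\Delta)=(\operatorname{Re}\lambda-1)|\lambda^lq|^2\le-K\eta^2|q|^2/8.$$
The lag starts at most $k^{-2}\le\eta|q|$. By (11), it remains at most $\big(1+2C_2/(1-\rho)\big)\eta|q|$. Applying (11) again,
$$G_s(\Delta)-G_s(0)\le(C_3-K/8)\,\eta^2|q|^2,$$
where $C_3$ does not depend on $K$. Fix $K>8C_3$, so that every move strictly decreases the subproblem. The final projection is $e^{-K\varphi^2/k}S_eq$, which is within $K\pi^2/k$ of $S_eq$.

**Conclusion.** Reflections are isometries, so the errors add and $|x_P-z|\le LK\pi^2/k$ at the end. Both nodes stay still in the remaining rounds, of which there are at least $k$. For large $k$ we obtain
$$2\Phi_{t'}(x')\ge(1-LK\pi^2/k)^2,\qquad2\varepsilon(x')\le1+k^{-4}.$$
Both claims follow for large $N_0$. There are finitely many pairs $t,t'$, so the constants can be chosen uniformly. ∎

### C.3 Proof of Theorem 2

Fix a relay of finite cost $R$, over a finite or infinite horizon. Declare each round $h\in I_j$ *forced* independently with probability $\max(a_{t_{j-1}}^h,a_{t_j}^h)$, tossing the coin in that round. In a forced round all nodes solve exactly. In an unforced round of $I_j$ the solver acts as follows.

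1. Suppose that $I_j$ is a handover of length at least $N_0$, that $t_{j-1}$ held the iterate at its start, and that none of its rounds has yet been forced. Then follow Lemma 11.
2. Otherwise, if $t_j$ holds the iterate, it stays still and all other nodes solve exactly.
3. Otherwise, all nodes solve exactly.

Nodes other than $t_{j-1},t_j$ always have $\theta=0$. These two have $\theta=0$ in forced rounds and $\theta\le1$ in the others. The solver therefore meets the schedule.

Call the following rounds *interruptions*: round $0$, each forced round, and the first round of each handover shorter than $N_0$. By (2), their number $J$ satisfies $\mathbb EJ\le1+N_0R$.

Consider the stretch from one interruption to the next. It begins with at most $2n$ rounds that are forced or follow rule 3. Indeed, by (10), rule 3 ends within $n-1$ rounds unless the target $t_j$ changes. A change that is not an interruption starts an interval of length at least $N_0\ge n$, within which rule 3 ends. These rounds multiply $\varepsilon$ by at least $\tau^{2n}$.

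If the stretch continues, the baton node now has $\Phi\ge c_0\varepsilon$. Rule 2 preserves its $\Phi$. Each completed handover passes $\Phi$ to the next node, which then holds the iterate, with a factor at least $1-C_0/|I_j|\ge e^{-2C_0/|I_j|}$.

During an unfinished handover, $\varepsilon$ is at least half of the starting $\Phi$. This is because the bound would hold on completion and $\varepsilon$ is nonincreasing.

Since $\varepsilon\ge\Phi$, multiplying over the stretches gives, for all $h$ within the horizon,
$$\varepsilon_h\ge\varepsilon(x^0)\,\big(\tau^{2n}c_0/2\big)^J\,e^{-2C_0R}.$$
For finite $H$, take an optimal relay and apply Jensen's inequality. If $R_\infty<\infty$, take any relay of finite cost over the infinite horizon. Then $J<\infty$ almost surely, so $\inf_h\varepsilon_h>0$. ∎

## D Proof of Theorem 4

By Lemma 7(i), $\mathbb E\sum_{h,t}(1-\theta_t^h)\gamma_t^h\le\varepsilon_0$. Together with (4), this shows that almost surely, for every $t$ and every $\delta>0$,
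$$\sum_ha_t^h\gamma_t^h<\infty,\qquad\sum_h(1-\theta_t^h)\gamma_t^h<\infty,\qquad\sum_{h:\,\gamma_t^h\ge\delta}\|\Delta v_t^h\|<\infty.\tag{12}$$
Fix such an outcome, and suppose that $\lim_h\varepsilon_h>0$. The sequences $\gamma^h$ and $v^h$ are bounded. Choose rounds $h_k\to\infty$ with $\gamma^{h_k}\to\bar\gamma$, and let $U=\{t:\bar\gamma_t=0\}$. By Lemma 7(ii), $U\ne[m]$.

Put $\delta=\frac12\min_{t\notin U}\bar\gamma_t$. Let $h_k'$ be the first round from $h_k$ onward at which some $t\notin U$ has $\gamma_t<\delta$. It exists by (12), since $\sum_ha_t^h=\infty$.

For $t\notin U$, (12) shows that the total movement of $v_t$ between $h_k$ and $h_k'$ tends to $0$. The change in $\psi_t$ also tends to $0$, because in one round it equals
$$-(1-\theta_t)\gamma_t-\langle w_t,\Delta v_t\rangle-\tfrac{b_t}2\|\Delta v_t\|^2.$$
Let $\tilde\alpha^k$ agree with $\alpha^{h_k'}$ on $U$ and with $\alpha^{h_k}$ elsewhere. Then
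$$D(\tilde\alpha^k)\le D(\alpha^{h_k'})+o(1)\le D(\alpha^{h_k})+o(1).$$
By Lemma 7(ii), $\alpha^{h_k}$ is within $o(1)$ of optimal over the blocks in $U$, and hence so is $\tilde\alpha^k$. Strong convexity in $v$, applied at their midpoint, gives $X\tilde\alpha^k-v^{h_k}\to0$. Therefore $v^{h_k'}-v^{h_k}\to0$.

Finally,
$$\gamma_t-\psi_t(\alpha_t)=-\min_\beta\Big\{\psi_t(\beta)+\langle w_t,X_t\beta-v_t\rangle+\tfrac{b_t}2\|X_t\beta-v_t\|^2\Big\}$$
is a continuous function of $v$. It follows that $\gamma_t^{h_k'}\to\bar\gamma_t\ge2\delta$ for every $t\notin U$, which contradicts the definition of $h_k'$. ∎
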